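# A Two-Row Proof of Error Gaussianity for Orthogonal AMP with Multiple Measurement Vectors and Multiple Transforms

Claude

*Autonomous unpublished manuscript*

**Abstract.** Cheng, Liu, Liang, Manton and Ping extended orthogonal approximate message passing (OAMP) to multiple measurement vectors (MMVs) and multiple transforms (MTs). Their main theorem states that the errors entering the local estimators are asymptotically Gaussian, pair-wise independent across rows, and independent of the signals and the noise. Their argument is informal, and rigorous proofs of related results need considerable machinery.

This paper gives a short proof that follows only two rows of the messages, in total variation. A measurable estimator cannot increase this distance, and two rows are enough for a law of large numbers. One induction then handles all columns, all transforms and both directions. The estimators may be discontinuous and the error covariances may be singular.

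## I. Introduction

### A. Problem Formulation

Consider $K$ pairs of real $N\times M$ signals linked by independent Haar orthogonal matrices:

$$\Xi_k=V_kX_k,\qquad k=1,\dots,K.\tag{1}$$

The index $k$ is called a port. Starting from zero inputs at $t=0$, the signals are estimated by

$$\begin{aligned}\Xi_k^{\mathrm{out},t}&=\gamma_k^t\big(\Xi_1^{\mathrm{in},t-1},\dots,\Xi_K^{\mathrm{in},t-1}\big),& X_k^{\mathrm{in},t}&=V_k^{\mathrm T}\Xi_k^{\mathrm{out},t},\\ X_k^{\mathrm{out},t}&=\phi_k^t\big(X_1^{\mathrm{in},t-1},\dots,X_K^{\mathrm{in},t-1}\big),&\Xi_k^{\mathrm{in},t}&=V_kX_k^{\mathrm{out},t}.\end{aligned}\tag{2}$$

The local estimators $\gamma_k^t$ and $\phi_k^t$ act row by row and may use measurements of the signals. The process is called augmented OAMP (A-OAMP) when each output error is asymptotically orthogonal to the signal and to the earlier input errors at its own port.

Our goal is the main theorem of Cheng *et al.* [1, Theorem 25], whose case $K=1$ is [1, Theorem 19]. It makes two claims as $N\to\infty$.

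- The input errors become column-wise pair-wise IID Gaussian and row-wise jointly Gaussian (CPIIDG-RJG).
- Their angles become entry-wise independent of side information such as the signals and the noise.

These claims justify state evolution (SE). The argument in [1] passes through seven lemmas on Haar transforms. Its authors describe it as intuitive and note that it rests on an unproved conjecture.

### B. Approximate Message Passing (AMP)

For Gaussian matrices, SE is usually proved by conditioning on past matrix products [2], [3]. Lipschitz estimates carry the approximation errors through the estimators, and singular covariances can be treated by a perturbation argument [4]. Reeves [5] gives a direct coupling for Lipschitz estimators and positive definite covariances. Yang [6] allows measurable nonlinearities of polynomial growth, and estimators with jumps are studied in [7].

### C. Orthogonal AMP (OAMP)

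OAMP was proposed in [8]. Rangan, Schniter and Fletcher [9] and Takeuchi [10] proved its SE for Lipschitz estimators. They combine Haar conditioning with limit theorems for averages over all $N$ dependent rows; see also [11]. The rigorous result closest in scope to [1] is that of Pandit *et al.* [12], who extend this method to matrix signals and a chain of transforms.

Çakmak *et al.* [14] combine a Gram–Schmidt version of Lu's Householder dice [13] with concentration inequalities, obtaining finite-sample bounds for several transforms. A diagrammatic route is given in [15]. Liu, Adhikari and Pandit [16] treat a class of discontinuous estimators of locally bounded variation through a distributional Stein lemma.

### D. Contributions of This Paper

We keep Haar conditioning and change the induction hypothesis. Ours says that *any two rows are close in total variation to two independent rows of a fixed law*. This has three benefits.

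- The hypothesis passes through any measurable estimator, so no approximation error has to be propagated.
- It gives the limits of inner products by a variance computation, so no concentration inequality or strong law for dependent variables is needed.
- To extend it by one product, we only need the density of two coordinates of a point on a sphere.

We process one column at a time, which makes MMV and MT problems no different from the basic one. Orthogonality enters only at the end, where it cancels terms in a finite orthonormal expansion. Neither Stein's lemma nor a perturbation argument appears. Like [1], we give no convergence rates.

Several ingredients are borrowed. Lemma 11 is the known conditioning lemma [9], [10], which we prove in full. Orthonormalising under the limit law appears in [17]. Handling singular covariances by showing that rows avoid null sets is Yang's idea [6]. The link between two-particle independence and the law of large numbers is classical [18], as is the total variation limit for coordinates on a sphere [19]. Our contribution is the two-row induction that joins them. No lemma of [1] and no existing SE theorem is used.

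Since the statement in [1] is informal, Sec. IV-B fixes its meaning and Sec. IV-E explains the conventions involved.

### E. Notation

$F[n]$ is row $n$ of $F$. The letter $I$ always denotes a pair of distinct row indices, and $F[I]$ consists of those two rows. $\mathrm{Sp}(F)$ is the column space, $\mathcal L(\cdot)$ a law, and $\mathcal N_m$ the standard Gaussian law on $\mathbb R^m$. Limits are taken as $N\to\infty$ with all other sizes constant. "Fixed" means deterministic and independent of $N$, and "w.h.p." means with probability tending to one.

## II. Preliminaries

### A. Row-wise Functions and Uniform Integrability

For a fixed Borel function $h$, we write $h(D)$ for the array with rows $h(D[n])$ and call it a row-wise function of $D$.

**Definition 1 (UI Vector).** A random vector $f\in\mathbb R^N$ is UI if

$$\lim_{L\to\infty}\sup_N\frac1N\sum_n\mathrm E\big\{f[n]^2\,\mathbf 1(|f[n]|>L)\big\}=0.\tag{3}$$

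This is uniform integrability of the square of a randomly chosen entry. It is preserved by fixed linear combinations.

### B. Total Variation

The total variation distance $d_{\mathrm{TV}}$ does not increase under measurable maps. For random elements $x,y$ and a law $\lambda$, it also satisfies

$$d_{\mathrm{TV}}\big(\mathcal L(x,y),\,\mathcal L(x)\otimes\lambda\big)=\mathrm E\,d_{\mathrm{TV}}\big(\mathcal L(y\mid x),\lambda\big).\tag{4}$$

**Definition 2 (Fresh Vector).** A random vector $g\in\mathbb R^N$ is fresh relative to data $\mathcal F$ if

$$\sup_I\mathrm E\,d_{\mathrm{TV}}\big(\mathcal L(g[I]\mid\mathcal F),\mathcal N_2\big)\to0.$$

By (4), this means that $g[I]$ can be replaced by a Gaussian pair independent of $\mathcal F$ at vanishing cost in $d_{\mathrm{TV}}$. Hence $g$ is also fresh relative to any function of $\mathcal F$.

### C. The Law of Large Numbers from Two Rows

**Definition 3 (Row Law and Regular Vector).** For a random matrix $D$ with $N$ rows and a fixed law $\mu$, write $D\rightsquigarrow\mu$ if

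- (a) $\sup_I d_{\mathrm{TV}}\big(\mathcal L(D[I]),\mu\otimes\mu\big)\to0$, and
- (b) for each fixed $\mu$-null set, w.h.p. no row of $D$ lies in it.

A vector $f$ is then *regular* if it is UI and $f=\bar f(D)$ w.h.p. for some fixed Borel function $\bar f$. We regard $\bar f$ as a random variable under $\mu$. For a matrix $F$ with regular columns, $\bar F$ is the corresponding row vector.

**Lemma 4.** If $f$ and $f'$ are regular, then $\bar f,\bar f'\in L^2(\mu)$ and, in $L^1$,

$$\tfrac1Nf^{\mathrm T}f'\to\mathrm E\{\bar f\bar f'\},\qquad \tfrac1N\max_nf[n]^2\to0.\tag{5}$$

*Proof.* Let $u$ be a bounded Borel function. By (a), the mean of $N^{-1}\sum_nu(D[n])$ tends to $\mathrm E_\mu u$ and its variance tends to zero. This proves the first limit when both vectors are clipped to $[-L,L]$.

Taking $f'=f$ and letting $L\to\infty$ gives $\mathrm E\bar f^2\le\sup_NN^{-1}\mathrm E\|f\|^2<\infty$. By (3) and the Cauchy–Schwarz inequality, the effect of clipping vanishes as $L\to\infty$, uniformly in $N$. The second limit follows from (3) and

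$$\max_nf[n]^2\le L^2+\sum_nf[n]^2\,\mathbf 1(|f[n]|>L).\qquad\blacksquare$$

## III. Row-wise Processes with Haar Transforms

### A. Generic Row-wise Process

Consider a fixed finite sequence of matrix–vector products

$$y_j=U_jf_j,\qquad f_j=\psi_j(W,y_1,\dots,y_{j-1}).\tag{6}$$

Each $U_j$ is a prescribed $V_k$ or $V_k^{\mathrm T}$, each $\psi_j$ is row-wise, and $W$ is a random matrix with $N$ rows. The *history* before product $j$ is $(W,y_1,\dots,y_{j-1})$.

Each product *records* a pair $(p,q)$ with $q=V_kp$. This pair is $(f_j,y_j)$ if $U_j=V_k$, and $(y_j,f_j)$ if $U_j=V_k^{\mathrm T}$.

**Assumption 5.** (i) $V_1,\dots,V_K,W$ are independent and each $V_k$ is Haar. (ii) Any two rows of $W$ are independent, with a fixed common law $\mu_0$. (iii) All $f_j$ and $y_j$ are UI.

### B. Innovations and Their Row Law

We maintain a matrix $D=[W,g_1,\dots,g_m]$, whose added columns are called *innovations*, and the law $\mu=\mu_0\otimes\mathcal N_m$. For each port we also maintain matrices $A_k=V_kB_k$. Initially $D=W$ and all $A_k,B_k$ are empty.

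Suppose the next product is $y=V_kf$, and drop the subscript $k$. Project $\bar f$ onto the entries of $\bar B$ in $L^2(\mu)$:

$$c=\mathrm E\{\bar B^{\mathrm T}\bar f\},\qquad\sigma^2=\mathrm E\{(\bar f-\bar Bc)^2\}.\tag{7}$$

Both quantities are fixed. If $\sigma=0$, change nothing. If $\sigma>0$, set

$$b=(f-Bc)/\sigma,\qquad g=Vb=(y-Ac)/\sigma,\tag{8}$$

and append $b$ to $B$ and $g$ to both $A$ and $D$. For a product with $V_k^{\mathrm T}$, exchange the roles of $A$ and $B$.

Each pair of matching columns of $B_k$ and $A_k$ is thus a fixed linear combination of the pairs recorded at port $k$. The next lemma shows, in particular, that (7) is defined at every step.

**Lemma 6.** Under Assumption 5, the following hold after every product.

- (i) $D\rightsquigarrow\mu$, and all $f_j,y_j$ so far are regular.
- (ii) The entries of $\bar A_k$ are orthonormal in $L^2(\mu)$, and so are those of $\bar B_k$. Every pair recorded at port $k$ equals $(B_kc,A_kc)$ w.h.p. for some fixed $c$.
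- (iii) Each innovation is fresh relative to the history before the product that created it.

*Proof.* Before the first product, the claims follow from Assumption 5(ii). Assume that they hold with history $\mathcal F$. By symmetry, let the next product be $y=Vf$. The vector $f$ is UI and is a row-wise function of $W$ and regular vectors, so it is regular.

*Case $\sigma=0$.* Here $\bar f=\bar Bc$ outside a $\mu$-null set. By Definition 3(b), w.h.p. $f=Bc$ exactly, and then $y=Ac$. All claims persist.

*Case $\sigma>0$.* By (ii), w.h.p. the recorded constraints on $V$ are equivalent to $A=VB$. On this event, Lemma 11 in the Appendix shows that $V$, given $\mathcal F$, is Haar subject to $A=VB$. The entries of $[\bar B,\bar b]$ are orthonormal, so Lemma 4 gives

$$\tfrac1N[B,b]^{\mathrm T}[B,b]\to\mathrm{Id},\qquad\tfrac1N\max_n\|A[n]\|^2\to0\tag{9}$$

in probability. By Definition 3(a), the rows $A[n]$ are bounded in probability, uniformly in $n$. Lemma 12 in the Appendix now shows that $g$ is fresh relative to $\mathcal F$, and that w.h.p. every $g[n]$ has a density given $\mathcal F$. This proves (iii).

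Since $D$ is a function of $\mathcal F$, freshness gives Definition 3(a) for $[D,g]$ and $\mu\otimes\mathcal N_1$. For (b), let $S$ be a null set of this law. By Fubini's theorem, the section $S_x=\{v:(x,v)\in S\}$ is Lebesgue-null for $\mu$-almost every $x$. So w.h.p. all the sections $S_{D[n]}$ are null, and entries $g[n]$ with conditional densities miss them almost surely. Also $y=Ac+\sigma g$ is regular. This proves (i).

Finally, $\bar g$ is a standard Gaussian independent of $\bar A$, and $(f,y)=(Bc+\sigma b,\,Ac+\sigma g)$. This proves (ii). ∎

## IV. OAMP for Multiple Measurement Vectors and Multiple Transforms

### A. GS Model and Augmented OAMP

We omit $k$ when only one port is involved. The Gram–Schmidt (GS) errors of [1] are given by

$$\begin{gathered}\Theta_\phi^t=[\mathrm E\{X^{\mathrm T}X\}]^{-1}\mathrm E\{X^{\mathrm T}X^{\mathrm{out},t}\},\\ Z_X^{\mathrm{out},t}=X^{\mathrm{out},t}-X\Theta_\phi^t,\qquad Z_\Xi^{\mathrm{in},t}=\Xi^{\mathrm{in},t}-\Xi\Theta_\phi^t=VZ_X^{\mathrm{out},t}.\end{gathered}\tag{10}$$

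Exchanging the two sides defines $\Theta_\gamma^t$, $Z_\Xi^{\mathrm{out},t}$ and $Z_X^{\mathrm{in},t}=V^{\mathrm T}Z_\Xi^{\mathrm{out},t}$. A superscript $\{t\}$ collects iterations $1,\dots,t$ side by side. The errors at iteration $0$ are zero and are left out.

**Definition 7 (A-OAMP).** The process (2) is A-OAMP if, at every port and for every $t\ge1$, in probability,

$$\tfrac1N\big[X,Z_X^{\mathrm{in},\{t-1\}}\big]^{\mathrm T}Z_X^{\mathrm{out},t}\to0,\qquad\tfrac1N\big[\Xi,Z_\Xi^{\mathrm{in},\{t-1\}}\big]^{\mathrm T}Z_\Xi^{\mathrm{out},t}\to0.\tag{11}$$

In [1], an inner product is divided by the geometric mean of the two expected energies. These are $O(N)$ under the assumption below, so that condition implies (11).

### B. Error Behaviour of A-OAMP

Let $W$ hold the prior samples, the noise, and the labels that select each row's estimator from its ensemble. The following is our precise form of [1, Assumptions 18 and 24].

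**Assumption 8.**

- (i) Assumption 5(i) and (ii) hold.
- (ii) For each $k$, one of $X_k,\Xi_k$ is a row-wise function of $W$ and the signals at ports $1,\dots,k-1$. The other is given by (1).
- (iii) Each estimator is a row-wise function of its inputs, $W$ and the signals.
- (iv) All signal and message columns are UI, and $[N^{-1}\mathrm E\{X_k^{\mathrm T}X_k\}]^{-1}$ is bounded.

Fix $t$, and write $Z_k=[Z_{\Xi_k}^{\mathrm{in},\{t\}},Z_{X_k}^{\mathrm{in},\{t\}}]$ and $Z=[Z_1,\dots,Z_K]$. The *angle* of a column $e$ is $\sqrt N\,e/\|e\|$, scaled so that its entries do not vanish in the limit.

Let $\mathcal P_k^s$ consist of the signals at port $k$, all errors at that port before iteration $s$, and its two output errors at iteration $s$. The Markov chain of [1] is

$$z\to\mathcal P_k^s\to V_k,\tag{12}$$

meaning that $z$ and $V_k$ are conditionally independent given $\mathcal P_k^s$. The variable $z$ may depend on $N$ and have any dimension.

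**Theorem 9.** Under Assumption 8, A-OAMP has the following properties for every fixed $t$.

- (i) Any two rows of $Z$ converge in distribution to independent copies $\bar Z,\bar Z'$ of a fixed centred Gaussian vector. In particular, $Z$ converges to CPIIDG-RJG. The $2K$ blocks of $\bar Z$, one for each port and side, are independent.
- (ii) If $z$ satisfies (12) for $s=1,\dots,t$, then for every bounded Lipschitz function $u$,

$$\sup_I\mathrm E\,\Big|\mathrm E\{u(Z_k[I])\mid z\}-\mathrm E\{u(\bar Z_k,\bar Z_k')\}\Big|\to0.\tag{13}$$

The same holds for the angles of the columns with positive limit variance, with their limits scaled to unit variance. In particular, $z$ may consist of $W$ and all the signals.

*Proof.* List the products one column at a time, first those that generate the signals and then those of iterations $1,\dots,t$. This is a process of the form (6), so Lemma 6 applies.

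By Lemma 4, each $\Theta$ in (10) converges. Replacing it by its limit changes an error by a signal matrix times $o(1)$. This is negligible in any two rows and in normalised inner products, and it does not change the information in $\mathcal P_k^s$. We therefore make this replacement. The errors are now regular, and Lemma 4 turns (11) into exact orthogonality in $L^2(\mu)$:

$$\bar Z_X^{\mathrm{out},s}\perp\big[\bar X,\bar Z_X^{\mathrm{in},\{s-1\}}\big],\qquad\bar Z_\Xi^{\mathrm{out},s}\perp\big[\bar\Xi,\bar Z_\Xi^{\mathrm{in},\{s-1\}}\big].\tag{14}$$

*Claim (i).* Fix a port, and let $a_i,b_i$ be the columns of its final matrices $A,B$. Call $i$ a *signal*, *forward* or *backward* index according to whether it was created by (1), by some $VX^{\mathrm{out},s}$, or by some $V^{\mathrm T}\Xi^{\mathrm{out},s}$. The innovation is $a_i$ for a forward index and $b_i$ for a backward index.

By (10), matching output and input errors are fixed linear combinations of recorded pairs. Lemma 6(ii) therefore gives, w.h.p.,

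$$Z_\Xi^{\mathrm{in},s}=\sum_ia_i\,\mathrm E\{\bar b_i\bar Z_X^{\mathrm{out},s}\},\qquad Z_X^{\mathrm{in},s}=\sum_ib_i\,\mathrm E\{\bar a_i\bar Z_\Xi^{\mathrm{out},s}\}.\tag{15}$$

We show by induction on $s$ that the first sum has only forward terms and the second only backward terms. By symmetry, consider the first. There are three kinds of index to exclude.

- *A signal index.* Here $\bar b_i$ lies in the span of the entries of $\bar X$, so its coefficient is zero by (14).
- *A backward index from iteration $s$ or later.* Here $\bar b_i$ is a centred Gaussian coordinate of $\mu$, and $\bar Z_X^{\mathrm{out},s}$ depends only on earlier coordinates. The coefficient is zero by independence.
- *A backward index from an iteration $s'<s$.* By (8) and the induction hypothesis, the corresponding entry of $\bar Z_X^{\mathrm{in},s'}$ is $\sigma\bar b_i$ plus a combination of earlier backward $\bar b$'s, with $\sigma>0$. Solving this triangular system places $\bar b_i$ in the span of the entries of $\bar Z_X^{\mathrm{in},\{s-1\}}$. The coefficient is zero by (14).

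Let $G_k$ collect the forward and backward innovations at port $k$. We have shown that

$$Z_k=G_kC_k\quad\text{w.h.p.}\tag{16}$$

for a fixed matrix $C_k$, and that the $2K$ blocks use disjoint sets of innovations. Claim (i) follows from $D\rightsquigarrow\mu$.

*Claim (ii).* Let $g$ be a column of $G_k$ created in iteration $s$. Let $\mathcal P$ consist of $\mathcal P_k^s$ and the results of the products at port $k$ that precede $g$ in that iteration. Since $\mathcal P$ is a function of the history before $g$, the vector $g$ is fresh relative to $\mathcal P$.

Both $\mathcal P$ and $g$ are functions of $(\mathcal P_k^s,V_k)$, so (12) gives $\mathcal L(g\mid\mathcal P,z)=\mathcal L(g\mid\mathcal P)$. Hence $g$ is fresh relative to $(\mathcal P,z)$, which determines $z$ and all earlier columns of $G_k$.

We may thus replace the columns of $G_k[I]$, from last to first, by independent Gaussian pairs that are also independent of $z$. The total cost in $d_{\mathrm{TV}}$ vanishes uniformly in $I$. With (4) and (16), this proves (13). The statement on angles follows because $\|e\|^2/N\to\mathrm E\bar e^2$ for each column $e$, by Lemma 4.

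Finally, by Lemma 11, the law of $V_k$ given the whole history before iteration $s$ depends only on $\mathcal P_k^s$. That history determines $\mathcal P_k^s$, $W$ and the signals. So $W$ and the signals jointly satisfy (12) for every $s$. ∎

By (16), a column with zero limit variance vanishes w.h.p. once $\Theta$ is replaced by its limit. It has no angle to consider.

### C. State Evolution

Under $\mu$, the input errors are independent of $W$ and the signals, because they involve different coordinates. Parseval's identity in (15) gives

$$\mathrm E\big\{(\bar Z_\Xi^{\mathrm{in},s})^{\mathrm T}\bar Z_\Xi^{\mathrm{in},s'}\big\}=\mathrm E\big\{(\bar Z_X^{\mathrm{out},s})^{\mathrm T}\bar Z_X^{\mathrm{out},s'}\big\},\tag{17}$$

and likewise with the sides exchanged. By Lemma 4, the GS parameters converge to their values under $\mu$. These values are obtained by feeding each estimator a linearly scaled signal plus independent Gaussian noise with covariance (17). This is the SE recursion of [1].

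### D. A-OAMP via Gram–Schmidt Orthogonalization (GSO)

GSO, with coefficients computed in the Gaussian model as in [1, Sec. IV-G], makes each output error orthogonal to the latest input error at its port. The regression argument of [1, Theorems 21 and 26] becomes exact under $\mu$.

**Theorem 10.** Under Assumption 8, suppose that $\bar Z^{\mathrm{out},s}\perp\bar Z^{\mathrm{in},s-1}$ in the SE model for every port, side and iteration. Then (11) holds.

*Proof.* Lemma 6 does not use orthogonality, so by Lemma 4 it suffices to prove (14). Assume (14) before iteration $s$. The proof of Theorem 9 shows that the inputs to iteration $s$ follow the SE model.

Orthogonality to the signal holds by the choice of $\Theta$. Now regress an earlier input error on $\bar Z^{\mathrm{in},s-1}$ at the same port and side. By joint Gaussianity and the independence of the blocks, the centred residual is independent of all the estimator's arguments. Both the residual and the regression term are therefore orthogonal to $\bar Z^{\mathrm{out},s}$. ∎

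### E. Notes on the Assumptions

*1) The model.* A fixed row law and fixed row maps specify which system is being taken to the limit. The joint law of signals and transforms is left implicit in [1]. Assumption 8(ii) generates the signals port by port, as in the linear and relay models of [1] and in [12].

*2) Pair-wise independence.* This must refer to whole rows. Let $w$ have IID random signs, and let $\epsilon$ be one more independent sign. Each column of the output $[w,\epsilon w]$ is IID. Yet a row of $V[w,\epsilon w]$ tends to $(\xi,\epsilon\xi)$ with $\xi\sim\mathcal N_1$, which is not jointly Gaussian.

*3) The Markov chain.* The induction in [1] uses the same $z$ at every iteration, and so does Theorem 9. Imposing (12) only at the last stage would admit $z=\mathcal P_k^{t+1}$, which contains the errors themselves.

*4) Moments.* Some condition is necessary. Let $X$ and $w$ be independent vectors of IID signs, and let $\gamma^1$ output the entries $w[n]\exp(\Xi[n]^2/4)$. All moments are finite for each $N$, and this output satisfies (11). However, its energy per row diverges, so the entries of $Z_X^{\mathrm{in},1}$ have no limit law.

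The UI condition is the one implicit in [1]. Given convergence in distribution, it is equivalent to convergence of the second moments to those of the limit, which [1] uses in passing from its equation (27) to (28).

UI is automatic when $\mu_0$ has finite second moments and the row maps grow at most linearly. This covers Lipschitz estimators, hard thresholds and quantisers. Indeed, $f$ is then UI whenever the earlier vectors are. The step in Lemma 6 identifies the limit $\bar y$ without using UI of $y$, and

$$\tfrac1N\mathrm E\|y\|^2=\tfrac1N\mathrm E\|f\|^2\to\|c\|^2+\sigma^2=\mathrm E\bar y^2.$$

So $y$ is UI by the equivalence just mentioned.

## V. Conclusion

We proved the Gaussianity and independence claims of [1] by tracking two rows in total variation. Each matrix–vector product is either a combination of earlier ones or adds one independent Gaussian coordinate to the row law. Orthogonality ensures that the input errors involve only these coordinates. The argument is the same for any fixed number of measurement vectors and transforms.

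## Appendix: Constrained Haar Transform

### A. Constrained Haar Distribution

Let $\mathcal O_B$ be the group of orthogonal matrices that fix every column of $B$. If $V_0$ is orthogonal and $A=V_0B$, the orthogonal solutions of $A=VB$ form the coset $V_0\mathcal O_B$. We say that $V$ is *Haar subject to $A=VB$* if it has the law of $V_0R$, with $R$ Haar on $\mathcal O_B$. This law does not depend on the choice of $V_0$, and no rank condition is needed.

Since $(V_0R)^{\mathrm T}=V_0^{\mathrm T}(V_0R^{\mathrm T}V_0^{\mathrm T})$ and $V_0\mathcal O_BV_0^{\mathrm T}=\mathcal O_A$, the transpose is Haar subject to $B=V^{\mathrm T}A$. The two directions are therefore symmetric.

**Lemma 11.** Under Assumption 5(i), given the history at any stage of (6), the matrices $V_k$ are independent and each is Haar subject to its recorded pairs.

*Proof.* The claim holds before the first product. Assume it for the current history and condition on that history. By symmetry, let the next product be $Vf$, where $f$ is now deterministic. Write the recorded constraints on $V$ as $Q=VP$.

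Take $R$ Haar on $\mathcal O_{[P,f]}$, independent of $V$. This group is contained in $\mathcal O_P$, so $(V,Vf)$ has the same law as $(VR,VRf)=(VR,Vf)$. Given $V$, the matrix $VR$ is Haar subject to mapping $[P,f]$ to $[Q,Vf]$. This law depends on $V$ only through $Vf$, so it is also the law of $V$ given $Vf$. The other transforms are independent of $V$ and are unaffected. ∎

### B. Two Entries of a Constrained Haar Transform

**Lemma 12.** Let $A,B\in\mathbb R^{N\times\ell}$ and $b\in\mathbb R^N$ be functions of $\mathcal F$, with $\ell$ fixed. Suppose that w.h.p. the law of $V$ given $\mathcal F$ is Haar subject to $A=VB$. Suppose also that (9) holds and that the rows $A[n]$ are bounded in probability, uniformly in $n$. Then $g=Vb$ is fresh relative to $\mathcal F$, and w.h.p. every $g[n]$ has a density given $\mathcal F$.

*Proof.* Work on the event that $V$ has the stated conditional law and $B$ has full column rank, which holds w.h.p. Put $r=N-\ell$. Write $b=B\alpha+b^\perp$ with $b^\perp\perp\mathrm{Sp}(B)$, and let $\rho=\|b^\perp\|/\sqrt r$. By (9), $\alpha\to0$ and $\rho\to1$ in probability.

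Let the columns of $\Omega\in\mathbb R^{N\times r}$ be an orthonormal basis of $\mathrm{Sp}(A)^\perp$. Given $\mathcal F$, the vector $g$ has the law of $A\alpha+\rho\,\Omega v$, where $v$ is uniform on the sphere of radius $\sqrt r$ in $\mathbb R^r$. By rotation invariance of $v$, the pair $g[I]$ has the conditional law of

$$A[I]\alpha+\Sigma_I^{1/2}\begin{bmatrix}v[1]\\v[2]\end{bmatrix},\qquad\Sigma_I=\rho^2\,\Omega[I]\,\Omega[I]^{\mathrm T}.\tag{18}$$

Since $A^{\mathrm T}A=B^{\mathrm T}B$, we have $\Omega\Omega^{\mathrm T}=\mathrm{Id}-A(B^{\mathrm T}B)^{-1}A^{\mathrm T}$. So (9) gives $\max_I\|\Sigma_I-\mathrm{Id}\|\to0$ in probability. Also $A[I]\alpha\to0$ in probability, uniformly in $I$.

The pair $(v[1],v[2])$ has density

$$\frac{r-2}{2\pi r}\Big(1-\frac{\|x\|^2}{r}\Big)_+^{(r-4)/2},\qquad x\in\mathbb R^2.$$

This tends pointwise to the standard Gaussian density, and hence in total variation by Scheffé's lemma. Therefore

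$$d_{\mathrm{TV}}\big(\mathcal L(g[I]\mid\mathcal F),\mathcal N_2\big)\le o(1)+d_{\mathrm{TV}}\big(\mathcal N(A[I]\alpha,\Sigma_I),\mathcal N_2\big).$$

The right side tends to zero in probability, uniformly in $I$. It is bounded, so $g$ is fresh. Finally, w.h.p. all $\Sigma_I$ are nonsingular, and then (18) gives a density for every entry. ∎

## References

[1] Y. Cheng, L. Liu, S. Liang, J. H. Manton and L. Ping, "Orthogonal AMP for problems with multiple measurement vectors and/or multiple transforms," arXiv:2304.08038, 2023.

[2] E. Bolthausen, "An iterative construction of solutions of the TAP equations for the Sherrington–Kirkpatrick model," *Commun. Math. Phys.*, vol. 325, 2014.

[3] M. Bayati and A. Montanari, "The dynamics of message passing on dense graphs, with applications to compressed sensing," *IEEE Trans. Inf. Theory*, vol. 57, 2011.

[4] R. Berthier, A. Montanari and P.-M. Nguyen, "State evolution for approximate message passing with non-separable functions," arXiv:1708.03950, 2017.

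[5] G. Reeves, "Dimension-free bounds for generalized first-order methods via Gaussian coupling," arXiv:2508.10782, 2025.

[6] G. Yang, "Tensor programs I: Wide feedforward or recurrent neural networks of any architecture are Gaussian processes," arXiv:1910.12478, 2019.

[7] K. R. R. Ranasinghe, T. Takahashi and G. T. F. de Abreu, "On the state evolution of approximate message passing with discontinuous denoisers," arXiv:2610.08256, 2026.

[8] J. Ma and L. Ping, "Orthogonal AMP," arXiv:1602.06509, 2016.

[9] S. Rangan, P. Schniter and A. K. Fletcher, "Vector approximate message passing," *IEEE Trans. Inf. Theory*, vol. 65, 2019.

[10] K. Takeuchi, "Rigorous dynamics of expectation-propagation-based signal recovery from unitarily invariant measurements," *IEEE Trans. Inf. Theory*, vol. 66, 2020.

[11] Z. Fan, "Approximate message passing algorithms for rotationally invariant matrices," arXiv:2008.11892, 2020.

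[12] P. Pandit, M. Sahraee-Ardakan, S. Rangan, P. Schniter and A. K. Fletcher, "Inference in multi-layer networks with matrix-valued unknowns," arXiv:2001.09396, 2020.

[13] Y. M. Lu, "Householder dice: A matrix-free algorithm for simulating dynamics on Gaussian and random orthogonal ensembles," arXiv:2101.07464, 2021.

[14] B. Çakmak, H. Yan, A. Fengler, G. Caire and L. Liu, "An orthogonal approximate message passing framework for multiuser communications," arXiv:2606.26777, 2026.

[15] N. Gorini, C. Jones, D. Kunisky and L. Pesenti, "Universality of first-order methods on random and deterministic matrices," arXiv:2604.11729, 2026.

[16] S. X. Liu, T. Adhikari and P. Pandit, "Precise asymptotics of non-convex M-estimators," arXiv:2611.30798, 2026.

[17] A. Montanari and Y. Wu, "Statistically optimal first order algorithms: A proof via orthogonalization," arXiv:2201.05101, 2022.

[18] A.-S. Sznitman, "Topics in propagation of chaos," *Lecture Notes in Math.*, vol. 1464, 1991.

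[19] P. Diaconis and D. Freedman, "A dozen de Finetti-style results in search of a theory," *Ann. Inst. H. Poincaré Probab. Statist.*, vol. 23, 1987.
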